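# Ordering Variables and Subtour Elimination: A Square-Root Threshold for Formulations of the Target Visitation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Integer programs for the Target Visitation Problem (TVP) link arc variables with variables that describe the relative order of two or three sites. We determine, up to a logarithmic factor, how many sites such ordering variables must involve before a linear program of polynomial size can bound the travel cost within a constant factor. Consider any linear formulation for $n$ sites whose variables are arc variables and linear combinations of ordering variables on at most $k$ sites, and which has $N$ inequalities involving arc variables. We prove that its integrality gap is $\Omega((n/(k^2\log N))^{1/3})$ on instances with metric costs and zero rewards, even if a complete description of the ordering part is added. Polynomial size and a bounded gap therefore require $k=\Omega(\sqrt{n/\log n})$, and we show that $k=O(\sqrt{n\log n})$ suffices on these instances. For every fixed $k$, we also prove a polynomial gap for all semidefinite formulations in these variables of size at most $2^{n^\gamma}$, where $\gamma>0$ depends on $k$. Both lower bounds also hold for closed tours through a depot.

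**2012 ACM Subject Classification** Mathematics of computing → Combinatorial optimization; Mathematics of computing → Linear programming; Mathematics of computing → Semidefinite programming

**Keywords and phrases** Target visitation problem, Traveling salesman problem, Linear ordering problem, Extended formulations, Integrality gap

## 1 Introduction

The Target Visitation Problem (TVP), introduced by Grundel and Jeffcoat [8], asks for a visiting sequence of $n$ sites. A reward $p_{ij}$ is earned if site $i$ comes anywhere before site $j$, and a cost $c_{ij}$ is paid if $j$ directly follows $i$. The total reward minus the total cost is to be maximized. The problem thus contains both the Linear Ordering Problem and the shortest Hamiltonian path problem.

The formulations of Hildenbrandt [11] and Mallach [15] couple arc variables $x_{ij}$ with ordering variables $y_{ij}$ and, optionally, with betweenness variables $b_{ijl}=y_{ij}y_{jl}$. They are compact because the coupling replaces the exponentially many subtour elimination constraints. Mallach shows that betweenness variables give considerably better bounds in practice, and he proposes the search for further facets as the next step. This raises the question of how far the approach can be taken. Can a manageable number of additional inequalities, possibly in ordering variables on more sites, recover the strength of subtour elimination?

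In this work, we show that the answer is negative until the variables involve about $\sqrt n$ sites. The lower bounds are witnessed by instances with zero rewards and two clusters of sites. They place no restriction on the coefficients, the support or the symmetry of the constraints, and they count only constraints that are not expressed in ordering variables alone.

- A linear formulation with $N$ such constraints and ordering variables on at most $k$ sites has gap $\Omega((n/(k^2\log N))^{1/3})$ (Theorem 4). In the variables $(x,y,b)$, a bounded gap thus takes $2^{\Omega(n)}$ inequalities.
- With $k=O(\sqrt{n\log n})$, there are $O(n^3)$ inequalities that give a gap of at most $4+o(1)$ for symmetric metric costs and zero rewards (Theorem 3).
- For fixed $k$, a semidefinite formulation of size $N$ has gap $\Omega(n^{\delta}/\log^2(nN))$, where $\delta>0$ depends only on $k$ (Theorem 9).

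By contrast, products of an arc variable with an ordering variable are well known to yield all cut inequalities with $O(n^3)$ constraints. So the products $x_{ij}y_{jl}$ accomplish compactly what no products of boundedly many ordering variables can.

The paper is organized as follows. Section 2 defines the formulations under consideration and reviews related work. Section 3 gives two compact formulations that bound every cut. The lower bounds for linear and semidefinite formulations are proved in Sections 4 and 5, and Section 6 concludes.

## 2 Preliminaries and Related Work

Let $\Pi_n$ be the set of permutations of $[n]=\{1,\dots,n\}$, where $\pi(i)$ is the position of site $i$. We regard variables as functions on $\Pi_n$ and write $[\,\cdot\,]$ for the indicator of an event. Thus $x_{ij}=[\pi(j)=\pi(i)+1]$ and $y_{ij}=[\pi(i)<\pi(j)]$.

An *ordering variable of order $k$* is a linear combination of indicators $[\pi(i_1)<\dots<\pi(i_h)]$ with $h\le k$. Every function of the relative order of at most $k$ sites is such a variable. The variables $y_{ij}$ and the positions $\pi(i)$ have order two, and the variables $b_{ijl}$ have order three.

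A *formulation of order $k\ge2$* consists of the arc variables, finitely many ordering variables of order $k$, and finitely many constraints that hold for every permutation. The constraints are linear equations together with either linear inequalities or a linear matrix inequality
$$F=F^1\oplus F^2\succeq0 .$$
Here, the entries of $F^2$ are ordering variables of order $k$, while the entries of $F^1$ may be any affine functions of the variables. Linear inequalities correspond to diagonal $F$. The *size* $N$ is the number of rows of $F^1$, and we assume $N\ge2$. The variables, the equations and the rows of $F^2$ are not counted. In particular, $F^2$ may contain all facets of the linear ordering polytope or of its quadratic version. For the lower bounds, we may assume that all valid equations are present and that $F^2$ contains the trivial inequality $1\ge0$.

For $\emptyset\ne S\subsetneq[n]$, define
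$$\mathrm{path}_S=\sum_{i\in S,\,j\notin S}(x_{ij}+x_{ji}),\qquad \mathrm{tour}_S=2|S|-2\sum_{i,j\in S,\ i\neq j}x_{ij}.$$
The first function counts the arcs that cross $S$. The second does the same for the closed tour through an additional depot outside $S$. We write $\mathrm{cost}_S$ for either of them. Its minimum over $\Pi_n$ is one or two, respectively.

Let $\zeta$ be the smallest lower bound that the continuous relaxation provides for any of the functions $\mathrm{cost}_S$. By the *gap* of a formulation we mean the supremum, over instances with symmetric metric costs and zero rewards, of the optimal travel cost divided by the bound from the relaxation. Charging $1+\varepsilon$ for crossing arcs and $\varepsilon$ for all others, and letting $\varepsilon\to0$, shows that the gap is at least $1/\zeta$. It is infinite if $\zeta\le0$. We will therefore prove upper bounds on $\zeta$, starting from the following consequence of duality. Here $\langle A,B\rangle=\operatorname{tr}(AB)$.

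► **Lemma 1.** *If $\zeta>0$, then for every $\emptyset\ne S\subsetneq[n]$ there is a matrix $\rho_S\succeq0$, with the same block structure as $F$, such that*
$$\langle\rho_S,F(\pi)\rangle=\mathrm{cost}_S(\pi)-\zeta\quad\text{for all }\pi\in\Pi_n. \tag{1}$$

**Proof.** Let $\bar F$ be the mean of $F(\pi)$. Every $F(\pi)$ vanishes on the kernel of $\bar F$. After restricting to the orthogonal complement of this kernel, the barycenter is strictly feasible within the affine hull of the permutations. The conic duality theorem [2] then gives (1) up to a non-negative constant, which we assign to the inequality $1\ge0$. Entries of $\rho_S$ outside the diagonal blocks can be deleted. ◀

Formulations of order at most three include TVP-HP and TVP-E [11] as well as TVP-XY, TVP-XYB and TVP-XYBR [15]. They also include the Traveling Salesman formulations of Miller, Tucker and Zemlin [17], and the ones with arc and precedence variables by Gouveia and Pires [6] and by Sarin, Sherali and Bhootra [20]. Öncan, Altınel and Laporte [19] compare many such formulations with each other and with the subtour relaxation of Dantzig, Fulkerson and Johnson [4]. Angulo and Morán [1] analyze entire parametric families of formulations.

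The closest earlier lower bounds are of two kinds. Kaibel and Weltge [13] prove that excluding all subtours takes exponentially many inequalities if there are no additional variables. Once the variables $y_{ij}$ are present, polynomially many inequalities exclude all integral subtours, so their argument does not carry over directly. Gutekunst and Williamson [9, 10] prove unbounded gaps for several specific semidefinite relaxations, also by means of clustered instances. Their relaxations in position variables, like the one of Hungerländer [12] for the TVP, are not covered by our Theorem 9.

For unrestricted variables, size lower bounds are known for the exact problem [14] and for certain constant approximation factors [24]. Such results cannot yield unbounded gaps, because multi-commodity flows express the subtour relaxation compactly [23].

Our proofs use several known ideas. The square root stems from Markov's inequality for polynomials, as in the approximation of the OR function by Nisan and Szegedy [18], and Lemma 5 is a variant of the dual polynomial for that function [22]. In Section 5, we use a switching construction as in [13] and the fact that polynomials of low degree cannot detect parity, as in Grigoriev [7]. Random restrictions and low-degree approximation of positive semidefinite factors are central tools of Lee, Raghavendra and Steurer [14].

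## 3 Two Compact Formulations That Bound Every Cut

We first recall the effect of mixed products. The construction is a version of the flow formulations of Wong [23] and of Sherali, Sarin and Tsai [21]. For $l\ne1$ and $i\neq j$, let
$$h^l_{ij}=x_{ij}\big([\pi(j)\le\pi(l)]-[\pi(j)\le\pi(1)]\big).$$
This is the signed unit flow from site $1$ to site $l$ along the path. Hence every permutation satisfies
$$-x_{ij}\le h^l_{ij}\le x_{ij},\qquad \sum_{j\ne i}(h^l_{ij}-h^l_{ji})=[i=1]-[i=l]. \tag{2}$$

► **Proposition 2.** *The constraints (2) imply $\mathrm{path}_S\ge1$ for all $\emptyset\ne S\subsetneq[n]$.*

**Proof.** By complementing $S$ if necessary, assume $1\in S$, and choose $l\notin S$. Summing the equations over $i\in S$ gives $1=\sum_{i\in S,j\notin S}(h^l_{ij}-h^l_{ji})\le\mathrm{path}_S$. ◀

Ordering variables can imitate this construction once their order is large enough.

► **Theorem 3.** *There is a linear formulation of order $O(\sqrt{n\log n})$ with $O(n^3)$ variables and constraints that implies $\mathrm{path}_S\ge1-1/n$ for all $\emptyset\ne S\subsetneq[n]$. Its gap for the TVP is at most $4n/(n-1)$.*

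**Proof.** Let $\varepsilon=1/(3n^3)$. By Buhrman, Cleve, de Wolf and Zalka [3], there is a real polynomial $P$ of degree $O(\sqrt{n\log(1/\varepsilon)})$ with $|P(d)-[d=0]|\le\varepsilon$ for $d=0,\dots,n$.

The number of sites between $i$ and $j$ is $d_{ij}=\sum_u(b_{iuj}+b_{jui})$, and $x_{ij}=y_{ij}[d_{ij}=0]$. Define $\tilde h^l_{ij}$ by replacing $x_{ij}$ with $y_{ij}P(d_{ij})$ in the definition of $h^l_{ij}$. Each term of its expansion depends on the relative order of at most $\deg P+4$ sites, and $|\tilde h^l_{ij}-h^l_{ij}|\le\varepsilon$.

We impose $x\ge0$, the inequalities of (2) for $\tilde h$ with tolerance $\varepsilon$, and the equations of (2) for $\tilde h$ with tolerance $2n\varepsilon$. The summation in Proposition 2 now gives $\mathrm{path}_S\ge1-3n^2\varepsilon=1-1/n$.

A minimum spanning tree costs at most twice as much as any non-negative edge vector that gives every cut a value of at least one [5]. For metric costs, a shortest Hamiltonian path costs at most twice as much as that tree. ◀

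This formulation is not meant for computation. Its purpose is to show that the order required by the next theorem is correct up to a factor of $O(\log n)$.

## 4 A Lower Bound for Linear Formulations

The following result also admits *distance variables*, that is, arbitrary functions of a difference $\pi(u)-\pi(v)$. Arc variables are a special case.

► **Theorem 4.** *There is an absolute constant $C$ such that every linear formulation of order $k$ and size $N$ satisfies*
$$\zeta\le C\left(\frac{k^2\log N}{n}\right)^{1/3},$$
*both for path and for tour costs. The same holds if the $N$ counted inequalities may also involve distance variables.*

The proof has two ingredients. Suitable signed weights on the positions cancel all ordering variables and expose the arc coefficients of an inequality. For a random set $S$, only the coefficients among a few sites matter, and these are too small to support the identity (1).

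Since $\zeta\le2$, we may assume that $k^2\log N/n$ is below a small absolute constant, and that $\zeta>0$. Put $L=\lfloor n/8\rfloor$ and $m=4L$, so that $L-1\ge8k^2$.

► **Lemma 5.** *Let $\eta=16k^2/(L-1)$. There is a function $\varphi:\mathbb Z\to\mathbb R$ supported on $\{0,\dots,L-1\}$ such that $\varphi(0)=1$, $|\varphi(t)|\le\eta$ for $t\ne0$, $\sum_t|\varphi(t)|\le3$, and $\sum_t\varphi(t)P(t)=0$ for all polynomials $P$ of degree at most $k$.*

**Proof.** Let $P$ have degree at most $k$, and let $K$ be the maximum of $|P|$ on $[0,L-1]$. Markov's inequality states that $|P'|\le2k^2K/(L-1)$ on this interval. Hence $|P|\ge K/2$ on a subinterval of length $\ell=(L-1)/(4k^2)\ge2$, which contains $r=\lfloor\ell\rfloor\ge\ell/2$ positive integers.

Weights $\pm2/r$ on these integers form a vector $w\in\mathbb R^{L-1}$ with $\|w\|_\infty\le\eta$, $\|w\|_1\le2$ and $\sum_{t\geq1}w_tP(t)\ge K\ge P(0)$. The vectors obeying the two norm bounds form a compact convex set. By the separation theorem, one of them satisfies $\sum_{t\geq 1}w_tP(t)=P(0)$ for all $P$ simultaneously. Set $\varphi(t)=-w_t$ for $1\le t<L$. ◀

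Reversing a permutation does not change $\mathrm{cost}_S$. We may therefore average each slack function with its reversal. Then (1) takes the form
$$\mathrm{cost}_S-\zeta=\sum_l\lambda_lf_l,\qquad \lambda_l\ge0,\quad f_l\ge0\text{ on }\Pi_n, \tag{3}$$
where the $\lambda_l$ depend on $S$ and the $f_l$ do not. Each $f=f_l$ can be written as
$$f=G+\sum_{u<v}g_{uv}(|\pi(u)-\pi(v)|)$$
with an ordering variable $G$ of order $k$. We fix such a representation and define
$$\alpha_{uv}=\alpha_{vu}=\sum_{t,t'}\varphi(t)\varphi(t')\,g_{uv}(t+t'+1).$$
For an inequality in arc and ordering variables, $\alpha_{uv}$ is just the coefficient of $x_{uv}+x_{vu}$. For all but $N$ of the $f_l$, we can take $\alpha=0$.

Group $2m$ of the sites into $m$ *couples*. A vector $\sigma\in\{\pm1\}^m$ selects one site from each couple. Let $S=S(\sigma)$ be the set of selected sites and $\bar S$ the set of their partners. We call $S$ and $\bar S$ the two *classes*. Let $\mathbb E_\sigma$ denote the expectation over the following random permutation:

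- $S$ is arranged uniformly on the positions $2L+1,\dots,6L$;
- $\bar S$ is arranged uniformly on the other positions up to $8L$;
- the uncoupled sites follow in a fixed order.

Every such permutation has $\mathrm{cost}_S=2$. For $h\in\{L,2L,4L,6L\}$, each of the intervals $(h-L,h]$ and $(h,h+L]$ is occupied by a single class. All four ordered pairs of classes occur in this way. For $u\ne v$, define the weight
$$W^h_{uv}(\pi)=\varphi(h-\pi(u))\,\varphi(\pi(v)-h-1).$$

► **Lemma 6.** *Let $u\ne v$ belong to the classes occupying $(h-L,h]$ and $(h,h+L]$, respectively. Let $A$ and $B$ be these classes with $u$ and $v$ removed. Then*
$$\mathbb E_\sigma[fW^h_{uv}]=\frac{\alpha_{uv}-\alpha_{uB}-\alpha_{Av}+\alpha_{AB}}{m\,(m-[A=B])}, \tag{4}$$
*where a set as an index denotes the average over all choices of distinct sites. Moreover, $\mathbb E_\sigma[fW^{2L}_{uv}W^{6L}_{u'v'}]=0$ for all $u\ne v$ and $u'\ne v'$.*

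**Proof.** Condition on $\pi(u)=p\in(h-L,h]$ and $\pi(v)=q\in(h,h+L]$. The probability of this event is the reciprocal of the denominator in (4). Summation with the weights $\varphi(h-p)\varphi(q-h-1)$ cancels every function of $p$ alone and every function of $q$ alone. It also cancels every function that is a polynomial of degree at most $k$ in $p$ for each fixed $q$.

Consider an indicator of the order of at most $k$ sites. Cut the remaining positions at $p$, at $q$ and at the multiples of $L$. The number of placements of the indicator's other sites that realize the order is a linear combination of products of binomial coefficients in the lengths of the pieces. The lower indices in each product sum to at most $k$, and the lengths are affine in $p$. All placements are equally likely, so the conditional expectation of $G$ is cancelled.

For the distance terms, sum over all pairs of positions. Start with the expression in which both $p$ and $q$ hold random sites of $A$ and $B$, and then correct the pairs that contain $p$ or $q$. The result is a function of $p$, plus a function of $q$, plus
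$$(g_{uv}-g_{uB}-g_{Av}+g_{AB})(q-p).$$
This proves (4).

In the last claim, the four intervals are disjoint, so the product of weights vanishes unless the four sites are distinct. Condition on their positions. The contribution of $G$ is again a polynomial of degree at most $k$ in the first position. The distance terms give a sum of functions that each depend on at most two of the four positions. Both contributions are cancelled. ◀

On each of the blocks $S\times S$, $S\times\bar S$ and $\bar S\times\bar S$, decompose $\alpha$ orthogonally into an additive part and a remainder $\gamma$ with zero row and column sums. The additive part has the form $a_u+a_v$ within a class and $a'_u+a'_v$ between the classes. It cancels in (4), and substituting $\gamma$ gives
$$m^2\,\mathbb E_\sigma[fW^h_{uv}]=\kappa\,\gamma_{uv},\qquad \kappa=\begin{cases}m/(m-3)&\text{within a class,}\\ m^2/(m-1)^2&\text{between the classes.}\end{cases} \tag{5}$$
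Indeed, within a class we have $\gamma_{uB}=\gamma_{Av}=-\gamma_{uv}/(m-2)$ and $\gamma_{AB}=2\gamma_{uv}/((m-2)(m-3))$. Between the classes, the corresponding values are $-\gamma_{uv}/(m-1)$ and $\gamma_{uv}/(m-1)^2$. We only use that $\kappa\ge1$.

For two couples $i\neq j$, let $u,v$ be their selected sites and $\bar u,\bar v$ the partners. Define
$$z_{ij}=\alpha_{u\bar v}+\alpha_{\bar uv}-\alpha_{uv}-\alpha_{\bar u\bar v},\qquad \Gamma_{ij}=\gamma_{u\bar v}+\gamma_{\bar uv}-\gamma_{uv}-\gamma_{\bar u\bar v}.$$
Then
$$z_{ij}=-\sigma_i\sigma_j\beta_{ij}=\Gamma_{ij}+r_i+r_j, \tag{6}$$
where $\beta_{ij}$ does not depend on $\sigma$, and $r_i=a'_u+a'_{\bar u}-a_u-a_{\bar u}$. A superscript $l$ indicates that a quantity belongs to $f_l$.

► **Lemma 7.** *For every $\sigma$, the multipliers in (3) for $S(\sigma)$ satisfy*
$$\sum_l\lambda_lz^l_{ij}=2,\qquad \sum_l\lambda_l|\beta^l_{ij}|=O(1),\qquad \sum_l\lambda_l|r^l_i|=O(1).$$

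**Proof.** Let $\sigma'$ range over the four vectors that agree with $\sigma$ outside $i$ and $j$. Let $u',v'$ be the sites that $\sigma'$ selects from these two couples. The set $A=B$ in (4) is the same in all four cases, so
$$\beta_{ij}=m(m-1)\sum_{\sigma'}\sigma'_i\sigma'_j\,\mathbb E_{\sigma'}[fW^{4L}_{u'v'}].$$
Thus $z_{ij}$ is a linear functional of $f$. Its value on $\mathrm{cost}_S-\zeta$ is two, which gives the first claim.

In all permutations occurring here, $\mathrm{cost}_S\le10$. Also, $m(m-1)\,\mathbb E_{\sigma'}|W^{4L}_{u'v'}|\le9$ by Lemma 5. The second claim now follows from $f_l\ge0$ and (3).

The same argument applied to (5) gives $\sum_l\lambda_l|\Gamma^l_{ij}|=O(1)$. By (6), this yields $\sum_l\lambda_l|r^l_i+r^l_j|=O(1)$. Finally, $2r_i=(r_i+r_j)+(r_i+r_{j'})-(r_j+r_{j'})$ for distinct $i,j,j'$. ◀

**Proof of Theorem 4.** Let
$$M=\lceil(\log N)^{1/3}(n/k^2)^{2/3}\rceil,\qquad \xi=(1+2M\eta)^2-1.$$
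By our assumptions, $M\le m$ and $\xi=O(Mk^2/n)$.

For each $f=f_l$, put $t_i=\sum_{j\neq i}|\beta_{ij}|$ and $t=\sum_it_i$. Its *core* consists of $M$ couples with the largest values $t_i$. The core does not depend on $\sigma$.

*Pairs not contained in the core.* Let $Y(\sigma)$ be the sum of $z_{ij}$ over these pairs, and let $\sigma$ be uniformly random. Conditioned on the signs in the core, $Y$ has mean zero. Changing a sign $\sigma_i$ outside the core changes $Y$ by at most $2t_i$, and the squares of these $t_i$ sum to at most $t^2/M$. McDiarmid's bounded differences inequality [16] gives
$$\Pr\left[\,|Y|>t\sqrt{2\ln(4N)/M}\,\right]\le\frac1{2N}.$$
At most $N$ of the functions $f_l$ have $\beta\ne0$. We can thus fix a $\sigma$ for which none of these events occurs. By Lemma 7,
$$\sum_l\lambda_lY^l=O\big(m^2\sqrt{\log N/M}\big). \tag{7}$$

*Pairs contained in the core.* Fix $f=f_l$, and consider any set of ordered pairs among the $2M$ sites of its core. For each permutation, the sum of $W^h_{uv}$ over this set lies in $[-\xi,1+\xi]$. This is because at most one term has both arguments of $\varphi$ equal to zero, that term equals one, and the absolute values of the others sum to at most $\xi$.

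Apply this to the core pairs within one class that have $\gamma_{uv}<0$. By (5) and $f\ge0$, their values $|\gamma_{uv}|$ sum to at most $\xi m^2\,\mathbb E_\sigma f$.

Next, consider the core pairs $u\in S$, $v\in\bar S$ with $\gamma_{uv}>0$. Let $U_1$ be the sum of $W^{2L}_{vu}$ and $U_2$ the sum of $W^{6L}_{uv}$ over these pairs. We have
$$\mathbb E_\sigma\big[f\,(1+\xi-U_1)(1+\xi-U_2)\big]\ge0,$$
and $\mathbb E_\sigma[fU_1U_2]=0$ by Lemma 6. Therefore $\mathbb E_\sigma[f(U_1+U_2)]\le(1+\xi)\mathbb E_\sigma f$. By (5), the values $\gamma_{uv}$ of these pairs sum to at most $\frac12(1+\xi)m^2\,\mathbb E_\sigma f$.

Together with (6), these bounds give
$$\sum_{i<j\text{ in the core}}z_{ij}\le\frac{1+5\xi}2\,m^2\,\mathbb E_\sigma f+M\sum_{i=1}^m|r_i|. \tag{8}$$

*Conclusion.* By (3), $\sum_l\lambda_l\mathbb E_\sigma f_l=2-\zeta$. We multiply (8) by $\lambda_l$, sum over $l$, and add (7). With Lemma 7, we obtain
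$$m(m-1)\le(1+5\xi)(1-\zeta/2)\,m^2+O(Mm)+O\big(m^2\sqrt{\log N/M}\big).$$
Hence $\zeta=O(Mk^2/n+\sqrt{\log N/M})$, and the choice of $M$ completes the proof. ◀

For fixed $k$, a bounded gap thus requires $N=2^{\Omega(n)}$, which the cut inequalities themselves achieve. For polynomial $N$, it requires $k=\Omega(\sqrt{n/\log n})$. For paths, the result persists even if position, time-indexed arc, or single-commodity flow variables are added.

► **Corollary 8.** *For path costs, Theorem 4 remains valid if the $N$ counted inequalities may also involve arbitrary functions of the positions of two sites.*

**Proof.** Average (3) over the $n$ cyclic shifts of the positions. A function of two positions becomes a distance variable. An indicator $[\pi(i_1)<\dots<\pi(i_h)]$ becomes the indicator of the corresponding cyclic order, multiplied by $1/n$ times the cyclic distance from $i_h$ to $i_1$. This distance is one plus the number of sites in between, so the result has order $k+1$.

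The function $\mathrm{path}_S$ becomes $(1-1/n)\,\mathrm{cyc}_S$, where $\mathrm{cyc}_S$ also counts the arc from the last site to the first. The additional term concerns distance $n-1$ and does not affect $\alpha$. Moreover, $\mathrm{cyc}_S$ equals two on the permutations defining $\mathbb E_\sigma$, and it is at most ten on those in Lemma 7. The proof of Theorem 4 therefore applies to $\mathrm{cyc}_S-\zeta n/(n-1)$. ◀

## 5 A Lower Bound for Semidefinite Formulations

The preceding proof selects a separate core for each inequality, which is not possible for a matrix inequality. Instead, we remove the ordering variables by random restrictions, one order at a time, and then treat matrix inequalities in the arc variables alone. In this section, $k$ is fixed and $O_k$ hides factors that depend on it.

► **Theorem 9.** *Let $\delta_k=\prod_{j=2}^k(2j+6)^{-1}$. Every semidefinite formulation of order $k$ and size $N$ satisfies*
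$$\zeta=O_k\big(n^{-\delta_k}\log^2(nN)\big),$$
*both for path and for tour costs. In particular, if $N\le2^{n^{\delta_k/3}}$, then its gap is $\Omega_k(n^{\delta_k/3})$.*

Assume $\zeta>0$. An *$(m,k,\eta)$-certificate* refers to a set $V$ of $m$ sites, three further sites $s,t,z$, and the permutations of these sites that begin with $s$ and end with $t$. It consists of the following data.

1. A function $F=F^1\oplus F^2\succeq0$, where $F^1$ has $N$ rows, of the form
$$F=X+\sum_{K\subseteq V,\ |K|=k}G_K.$$
Here $X$ is affine in the arc variables and constant in the second block, and $G_K$ depends only on the relative order of $K\cup\{z\}$.
2. Matrices $\rho_T\succeq0$ for $T\subseteq V$ such that the errors
$$e_T=\max_\pi\big|\langle\rho_T,F(\pi)\rangle-\mathrm{path}_{T\cup\{z\}}(\pi)+\zeta\big|$$
have mean at most $\eta$ over all $T$.

All matrices are block diagonal. Path and tour costs agree on these permutations, so Lemma 1 provides an $(n-3,k,0)$-certificate.

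For $\rho\succeq0$ and symmetric $A$, define
$$\|A\|_\rho=\inf\{\langle\rho,R\rangle:\ R\succeq A,\ R\succeq-A\}.$$
Every admissible $R$ is positive semidefinite. If $A$ and $\rho$ are block diagonal, then $R$ can be chosen block diagonal as well. The next lemma shows that most of many independently switchable terms are small in this sense.

► **Lemma 10.** *Let $K_1,\dots,K_r$ be disjoint $k$-subsets of a finite set $U$, and let $A_1,\dots,A_r$ be symmetric matrices. For each $T\subseteq U$, let $\rho_T\succeq0$, and let $B_T$ satisfy $B_T+\sum_a\varepsilon_aA_a\succeq0$ for all $\varepsilon\in\{\pm1\}^r$. Suppose that $\mathbb E_T\langle\rho_T,B_{T\triangle Z}\rangle\le g$ whenever $Z$ is a subset of some $K_a$. Then*
$$\mathbb E_{T,a}\|A_a\|_{\bar\rho}\le2^{k/2}g/\sqrt r,\qquad\text{where }\ \bar\rho=2^{-k}\sum_{Z\subseteq K_a}\rho_{T\triangle Z},$$
*and $T$ and $a$ are uniformly random.*

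**Proof.** Let $\theta>0$ and $Y=\sum_a\varepsilon_aA_a$. Since $-B_T\preceq Y\preceq B_T$, we can write $Y=B_T^{1/2}QB_T^{1/2}$ with a symmetric matrix $Q$ of norm at most one. It follows that $Y(B_T+\theta I)^{-1}Y\preceq B_T$. Averaging over $\varepsilon$ gives
$$\sum_aA_a(B_T+\theta I)^{-1}A_a\preceq B_T. \tag{9}$$

Put $H=\theta I+\sum_{Z\subseteq K_a}B_{T\triangle Z}$. This matrix does not depend on $T\cap K_a$, and $H\succeq B_T+\theta I$. Hence the hypothesis and (9) yield
$$\mathbb E\langle\bar\rho,H\rangle=\mathbb E\langle\rho_T,H\rangle\le2^kg+O(\theta),$$
$$\mathbb E\langle\bar\rho,A_aH^{-1}A_a\rangle=\mathbb E\langle\rho_T,A_aH^{-1}A_a\rangle\le g/r.$$
For every $\mu>0$, we have $\pm A_a\preceq\frac12(\mu H+\mu^{-1}A_aH^{-1}A_a)$. Optimize $\mu$ and let $\theta\to0$. ◀

► **Lemma 11.** *Let $k\ge2$, $\eta\le1$ and $k\le m'\le m/4$, with $m$ sufficiently large in terms of $k$. If there is an $(m,k,\eta)$-certificate, then there is an $(m',k-1,\eta')$-certificate with $\eta'=\eta+O_k(m'^{\,k+1}/\sqrt m)$.*

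**Proof.** A *pattern* $\kappa$ is an ordering of $K\cup\{z\}$ for a $k$-set $K\subseteq V$. For $J\subseteq K$, obtain $\kappa^J$ by moving the sites of $J$ to the front, sorted by their names. Define
$$\Delta_\kappa=\sum_{J\subseteq K}(-1)^{|J|}G_K(\kappa^J).$$
For $J\ne\emptyset$, the pattern $\kappa^J$ is determined by the order of $(K\setminus J)\cup\{z\}$ in $\kappa$. Thus $G_K(\kappa)-\Delta_\kappa$ is a sum of terms of order $k-1$ in the sense of the definition above.

*The restriction.* Choose a uniformly random $m'$-set $W\subseteq V$ and a uniformly random subset $T_0\subseteq V\setminus W$. Extend a permutation $\pi'$ of $W\cup\{s,t,z\}$ to a permutation $\pi$ by inserting $T_0$ directly after $z$ and the remaining sites directly before $t$, each in a fixed order.

For $T\subseteq W$, the arcs of $\pi'$ cross $T\cup\{z\}$ as often as the arcs of $\pi$ cross $T_0\cup T\cup\{z\}$. Each arc variable of $\pi$ is constant or an arc variable of $\pi'$. If $K\not\subseteq W$, then $G_K(\pi)$ depends only on the order of $(K\cap W)\cup\{z\}$ in $\pi'$.

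For every pattern $\kappa$ within $W$, choose $R_\kappa\succeq\pm\Delta_\kappa$, and set
$$F'(\pi')=F(\pi)-\sum_{\kappa\text{ occurring in }\pi'}\Delta_\kappa+\sum_{\kappa\text{ within }W}R_\kappa.$$
This function is positive semidefinite and has order $k-1$. Together with the matrices $\rho_{T_0\cup T}$, it forms a certificate.

Let $\bar\rho$ be the mean of these matrices over $T\subseteq W$. The mean error of the new certificate is at most the mean of $e_{T_0\cup T}$ plus $2\sum_\kappa\langle\bar\rho,R_\kappa\rangle$. There are at most $(k+1)m'^{\,k}$ patterns within $W$. It therefore suffices to prove
$$\mathbb E\,\|\Delta_\kappa\|_{\bar\rho}=O_k(m'/\sqrt m) \tag{10}$$
for a uniformly random pattern $\kappa$ within $W$ in which $z$ has a prescribed rank. A suitable choice of $W$, $T_0$ and the $R_\kappa$ then attains the claimed error.

*Hiding the pattern.* Choose a random set $W'$ of $m'-k$ sites. In $U=V\setminus W'$, choose $r=\lfloor m/(2k)\rfloor$ random patterns $\kappa_1,\dots,\kappa_r$ on disjoint sets $K_1,\dots,K_r$, all with the prescribed rank of $z$. For random $a$, the pair $(W'\cup K_a,\kappa_a)$ is distributed like $(W,\kappa)$. Fix $W'$ and the $r$ patterns. For $T\subseteq U$, let $\rho'_T$ be the mean of $\rho_{T\cup T'}$ over $T'\subseteq W'$.

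For each $T\subseteq U$, we build a family of permutations with $2k$ consecutive *zones* following $s$:

- The site of $K_a$ with the $h$-th smallest name has a *front slot* in zone $h$.
- The $h$-th site of $K_a$ in the order $\kappa_a$ has a *back slot* in zone $k+h$.
- Within each zone, the slots of sites in $T$ come first, and ties are broken by $a$.
- Consecutive zones are separated by an unused site of $U$, and $z$ is put between the zones as its rank prescribes.
- The other unused sites of $U$ follow the last zone, with those in $T$ first. They are followed by $W'$ and $t$.

Each site of $K_1\cup\dots\cup K_r$ occupies one of its two slots according to a random bit. If $J_a$ is the subset of $K_a$ in front slots, then $K_a\cup\{z\}$ appears in the order $\kappa_a^{J_a}$. Let $B_T$ be the mean of $F$ over this family.

Now condition on the signs $\varepsilon_a=(-1)^{|J_a|}$. This does not change the mean of any function that depends on fewer than $k$ bits from each $K_a$. Because of the separating sites, $X$ is a sum of functions that each concern a single zone, and hence at most one bit from each $K_a$. The term $G_K$ depends only on the bits of $K$. Consequently, only the terms $G_{K_a}$ are affected, and the conditional mean of $F$ equals
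$$B_T+2^{-k}\sum_a\varepsilon_a\Delta_{\kappa_a}\succeq0.$$

Every permutation in the family for $T$ crosses $T\cup\{z\}$ only $O_k(m')$ times. The same holds for every set that differs from $T\cup\{z\}$ only within $W'\cup K_a$. Since $\eta\le1$, Lemma 10 applies to $\rho'_T$, $B_T$ and $A_a=2^{-k}\Delta_{\kappa_a}$ with $g=O_k(m')$. Its matrix $\bar\rho$ is the one in (10) for $T_0=T\setminus K_a$. This proves (10). ◀

► **Lemma 12.** *If there is an $(m,1,\eta)$-certificate with $m\ge6$ and $m\equiv2\pmod4$, then $\zeta=O(m\eta+\log^2(mN)/m)$.*

**Proof.** We may assume $\zeta\ge8(m+1)\eta$ and $\zeta\ge1/m$.

Average $F(\pi)$ with its value at the permutation in which the part between $s$ and $t$ is reversed. This preserves the costs and does not increase the errors. A term of order one only records whether a site precedes $z$, so it becomes constant. Hence $F$ is now affine in the arc variables, and $F^2$ is a constant positive semidefinite matrix.

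Let $D=m/2+1$, which is even. Split $V$ into ordered pairs $L_1,\dots,L_{D-1}$. For a random split, a random transversal is a uniformly random set of size $m/2$. Such sets make up at least a fraction $1/(m+1)$ of all subsets. We can thus fix a split for which the mean of $e_T$ over the transversals is at most $(m+1)\eta\le\zeta/8$.

Put $L_0=(s,z)$ and $L_D=(t,z)$. For $\sigma\in\{\pm1\}^D$, join $L_{j-1}$ to $L_j$ by two arcs, in parallel if $\sigma_j=1$ and crosswise otherwise. The resulting arc vector is affine in $\sigma$, and so is the corresponding matrix $F(\sigma)$. There are two cases.

- If $\prod_j\sigma_j=-1$, we call $\sigma$ *odd*. The arcs form a Hamiltonian path from $s$ to $t$, so $F(\sigma)\succeq0$.
- Otherwise, $\sigma$ is *even*. The arcs form a path from $s$ to $t$ and a cycle through $z$. The other sites of this cycle form a transversal $T(\sigma)$, and no arc crosses $T(\sigma)\cup\{z\}$. Every transversal arises exactly once.

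For even $\sigma$, with superscripts denoting sign changes, we have
$$F(\sigma)=\tfrac12\big(F(\sigma^1)+F(\sigma^2)+F(\sigma^3)-F(\sigma^{123})\big),$$
and all four vectors on the right are odd. The same identity holds for the arc vectors. Therefore $\langle\rho_{T(\sigma)},F(\sigma)\rangle\le-\zeta+2e_{T(\sigma)}$.

Since $D$ is even, $-\sigma$ is odd whenever $\sigma$ is. Thus $F(\sigma)\preceq2F(0)$ for odd $\sigma$, and the identity gives $F(\sigma)\preceq3F(0)$ for all $\sigma$.

At least half of the even vectors have $e_{T(\sigma)}\le\zeta/4$. For these, the first block $\rho^1$ of $\rho_{T(\sigma)}$ satisfies
$$\langle\rho^1,F^1(\sigma)\rangle\le-\zeta/2,\qquad\langle\rho^1,H\rangle\le7D,$$
where $H=3F^1(0)+\varepsilon I$ with sufficiently small $\varepsilon>0$. The second bound holds because each path has $2D$ arcs.

Let $A(\sigma)=H^{-1/2}F^1(\sigma)H^{-1/2}$ and $\theta=\zeta/(14D)$. All eigenvalues of $A(\sigma)$ are at most one. They are non-negative for odd $\sigma$, whereas at least half of the even $\sigma$ have an eigenvalue of at most $-\theta$.

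Let $P$ be the Chebyshev polynomial of degree $d=D/2-1$. It satisfies $|P|\le1$ on $[0,1]$, and $P(y)\ge\frac12(1+\sqrt\theta)^d$ for $y\ge1+\theta$. Consider
$$\Psi(\sigma)=\operatorname{tr}\big(A(\sigma)\,P(I-A(\sigma))^2\big).$$
This is a polynomial in $\sigma$ of degree less than $D$. It is therefore orthogonal to $\prod_j\sigma_j$, so its means over the odd and the even vectors coincide. The first mean is non-negative. In the second, each non-negative eigenvalue contributes at most one, and each negative eigenvalue contributes at most zero. Hence
$$0\le N-\frac\theta8(1+\sqrt\theta)^{D-2}.$$
It follows that $D\sqrt\theta=O(\log(N/\theta))$. Since $1/\theta=O(m^2)$, we obtain $\zeta=O(\log^2(mN)/m)$. ◀

**Proof of Theorem 9.** We may assume that $n$ is large in terms of $k$. Starting from the $(n-3,k,0)$-certificate, apply Lemma 11 for the orders $j=k,k-1,\dots,2$. At order $j$, let $m'$ be the largest integer with $m'\equiv2\pmod 4$ and $m'^{\,2j+6}\le m$. This step adds $O_k(m'^{-2})$ to the error. We arrive at an $(m,1,\eta)$-certificate with $m=\Omega_k(n^{\delta_k})$ and $\eta=O_k(m^{-2})$. Lemma 12 now gives the claim. ◀

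## 6 Conclusion

We have shown that compact formulations in arc and ordering variables cannot approximate subtour elimination unless the ordering variables involve very many sites. For linear programs of polynomial size, the order needed for a bounded gap lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt{n\log n})$. For every fixed order, semidefinite programs of polynomial size have a polynomial gap as well.

In particular, no polynomial family of facets can give TVP-XY or TVP-XYB a bounded gap. These are worst-case statements about travel costs, and further facets may still be valuable on practical instances. They indicate, however, that exponential families of cutting planes or mixed products such as $x_{ij}y_{jl}$ deserve attention whenever the sites are clustered.

We do not claim that the exponents $1/3$ and $\delta_k$ are optimal. The main remaining question is whether the square-root threshold also holds for semidefinite formulations, for which our proof requires a fixed order.

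## References

1. G. Angulo and D. A. Morán R. On parametric formulations for the asymmetric traveling salesman problem. arXiv:2411.13758, 2024.
2. A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.
3. H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, pages 358–368, 1999.
4. G. Dantzig, R. Fulkerson, and S. Johnson. Solution of a large-scale traveling-salesman problem. *Operations Research*, 2(4):393–410, 1954.
5. M. X. Goemans and D. J. Bertsimas. Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming*, 60:145–166, 1993.
6. L. Gouveia and J. M. Pires. The asymmetric travelling salesman problem and a reformulation of the Miller–Tucker–Zemlin constraints. *European Journal of Operational Research*, 112(1):134–146, 1999.
7. D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science*, 259:613–622, 2001.
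8. D. A. Grundel and D. E. Jeffcoat. Formulation and solution of the target visitation problem. In *AIAA 1st Intelligent Systems Technical Conference*, 2004.
9. S. C. Gutekunst and D. P. Williamson. The unbounded integrality gap of a semidefinite relaxation of the traveling salesman problem. *SIAM Journal on Optimization*, 28(3):2073–2096, 2018.
10. S. C. Gutekunst and D. P. Williamson. Semidefinite programming relaxations of the traveling salesman problem and their integrality gaps. *Mathematics of Operations Research*, 47(1):1–28, 2022.
11. A. Hildenbrandt. A branch-and-cut algorithm for the target visitation problem. *EURO Journal on Computational Optimization*, 7(3):209–242, 2019.
12. P. Hungerländer. A semidefinite optimization approach to the target visitation problem. *Optimization Letters*, 9(8):1703–1727, 2015.
13. V. Kaibel and S. Weltge. Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming*, 154:407–425, 2015.
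14. J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In *STOC*, pages 567–576, 2015.
15. S. Mallach. Refined integer programs and polyhedral results for the target visitation problem. In *ATMOS 2025*, OASIcs 137, pages 8:1–8:17, 2025.
16. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.
17. C. E. Miller, A. W. Tucker, and R. A. Zemlin. Integer programming formulation of traveling salesman problems. *Journal of the ACM*, 7(4):326–329, 1960.
18. N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4:301–313, 1994.
19. T. Öncan, İ. K. Altınel, and G. Laporte. A comparative analysis of several asymmetric traveling salesman problem formulations. *Computers & Operations Research*, 36(3):637–654, 2009.
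20. S. C. Sarin, H. D. Sherali, and A. Bhootra. New tighter polynomial length formulations for the asymmetric traveling salesman problem with and without precedence constraints. *Operations Research Letters*, 33(1):62–70, 2005.
21. H. D. Sherali, S. C. Sarin, and P.-F. Tsai. A class of lifted path and flow-based formulations for the asymmetric traveling salesman problem with and without precedence constraints. *Discrete Optimization*, 3(1):20–32, 2006.
22. R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
23. R. T. Wong. Integer programming formulations of the traveling salesman problem. In *IEEE International Conference on Circuits and Computers*, pages 149–152, 1980.
24. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578, 2026.
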